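# Minimizing the Persistent-Homology Connectivity Loss: Sharp Rates and Collapse onto Small Codebooks

Claude

*Autonomous unpublished manuscript*

## Abstract

The connectivity loss pushes the 0-dimensional death times of $b$ augmented views toward a radius $\eta$, so that the views stay connected without collapsing. We study which view distributions in Euclidean $\mathbb R^d$ it favors. For $2\le b\le(1-\varepsilon)\log_2d$, its least expected value has order $\eta b^2d^{-\gamma_b}$, where $\gamma_2=\gamma_3=1$ and $\gamma_b=\frac32-\frac1{2(b-1)}$ for $b\ge4$. Four views are therefore the fewest that improve on the rate for pairs. The exponent $3/2$ is passed at a sharp threshold of $\log_2d$ views. We then show that low loss forces a form of collapse. For fixed $b\ne3$, every distribution within a constant factor of the optimum concentrates near polynomially many points. Finally, we add InfoNCE, assuming infinitely many negatives, unconstrained encoders, and atomless augmentations that preserve an atomless content variable. For every fixed $b\ge2$ there is an explicit critical weight. Below it, near-optimal encoders miss the target radius as $d\to\infty$. Above it, they send most views of most anchors close to polynomially many points.

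## 1. Introduction

Contrastive learning rewards an encoder for mapping all views of an image to one point (Wang & Isola, 2020). Sun, Qian and Wang (2026) argue that this contraction confuses classes, and that views need only be connected. They add to InfoNCE the connectivity loss of Hofer et al. (2019), which penalizes the deviation of each Vietoris–Rips death time from a radius $\eta$. Long death times are penalized to obtain cohesion, and short ones to prevent collapse.

Two questions underlie this proposal. What does a spanning tree on several views achieve that a pair cannot? And does minimizing the loss prevent collapse? Sun et al. settle on four views empirically, and their pre-training analysis replaces the loss by a squared pairwise surrogate. We answer both questions for the exact loss.

Consider two ways to arrange the views of one image. If they are spread uniformly over a sphere, their distances fluctuate by about $\eta/\sqrt d$. If they are hashed onto the $d+1$ vertices of a regular simplex, their distances equal $\eta$ except for rare collisions, which cost about $\eta/d$. The discrete arrangement is far cheaper. With more views, the spanning tree can also avoid a few long pairs, and this makes room for larger codes with rarer collisions. We prove that this mechanism determines the optimum.

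Our contributions are the following.

- **The least loss.** We determine the optimal population loss up to constants for all $b\le(1-\varepsilon)\log_2d$ (Theorem 3.1). Its exponents for $b=2,3,4,5,6,\dots$ are $1,1,\frac43,\frac{11}8,\frac75,\dots$.
- **A threshold in the number of views.** The exponent exceeds $3/2$ once $b/\log_2d$ stays above $1$. We find it exactly up to $b=\frac32\log_2d$ (Theorem 3.2).
- **Collapse of near-minimizers.** For fixed $b\ne3$, a distribution within a constant factor of the optimum is described, to any fixed accuracy, by $O(\log d)$ bits (Theorem 4.2).
- **The full objective.** In the idealized model of Section 5, a weight below a critical value misses the target radius, and a weight above it forces this collapse (Theorem 5.2).

## 2. Related Work

### 2.1. Minimizers of Contrastive Objectives

Wang and Isola (2020) describe the limiting InfoNCE loss through alignment and uniformity. Graf et al. (2021) and Luthra et al. (2025) show that minimizers of supervised contrastive losses collapse to simplices when features are unconstrained. Those objectives reward collapse directly. We ask the same variational question about a regularizer designed to prevent it.

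### 2.2. Persistent Homology of Mini-Batches

Hofer et al. (2019) relate batch size to dimension through a packing bound in the $\ell_1$ norm, which is exponential in $d$. Sun et al. (2026) give a Euclidean counterpart using spherical codes. Hofer et al. (2020) show that upper bounds on death times force mass concentration, and report that they cannot formally explain the effect of also penalizing short death times. None of these works determines the least expected loss or the structure of its near-minimizers. Laws of barcodes of random samples were introduced by Blumberg et al. (2014) and developed by Gómez and Mémoli (2024). Wong et al. (2025) use them as regularizers.

### 2.3. Energy Minimization and Codes

For $b=2$ the loss is a pair energy. Discreteness of minimizers of such energies is studied by Bilyk et al. (2021), and optimality of special codes by Cohn and Kumar (2007). For $b\ge3$ the loss is a many-body energy, and that theory does not apply directly.

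Several of our tools are classical. Positivity of the third moment of inner products underlies the linear programming bounds of Delsarte et al. (1977) and Levenshtein. The argument for $b=3$ uses the trace of a cube, as in work on almost-equidistant sets (Polyanskii, 2019). We also use a capped form of matrix scaling (Sinkhorn, 1964) and an energy-increment argument in the style of Frieze and Kannan (1999). Our constructions adapt the codes of Kasami (1966) and Kerdock (see Calderbank et al., 1997).

## 3. The Population Connectivity Loss

### 3.1. Setup

For $S=(z_1,\dots,z_b)$ in Euclidean $\mathbb R^d$, let $\mathfrak d(S)$ be the multiset of its $b-1$ finite death times. These are the edge lengths of a minimum spanning tree (MST), with zeros for repeated points. If the embedded views of an anchor have law $\mu$, their expected connectivity loss is
$$
\mathcal L_b(\mu)=\mathbb E_{S\sim\mu^{\otimes b}}\sum_{t\in\mathfrak d(S)}|\eta-t| .
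$$
This is the expectation of Eq. (3) of Sun et al. (2026). Write $\mathcal L^*_{b,d}=\inf_\mu\mathcal L_b(\mu)$, where $\mu$ ranges over probability measures on $\mathbb R^d$. Throughout, $b,d\ge2$.

### 3.2. The Effect of Views and Dimension

Put
$$
\gamma_2=\gamma_3=1,\qquad \gamma_b=\frac32-\frac1{2(b-1)}\quad(b\ge4).
$$

**Theorem 3.1** (Least Loss). *There is an absolute constant $C$, and for each $\varepsilon\in(0,1)$ a constant $c_\varepsilon>0$, such that for $2\le b\le(1-\varepsilon)\log_2d$,*
$$
c_\varepsilon\,\eta\,b^2d^{-\gamma_b}\le\mathcal L^*_{b,d}\le C\,\eta\,b^2d^{-\gamma_b}.
$$

**Remark.** A third view leaves the rate unchanged. A fourth improves it from $d^{-1}$ to $d^{-4/3}$, and no fixed number of views reaches $d^{-3/2}$. This parallels the diminishing returns beyond four views reported by Sun et al., although the theorem concerns the loss and not downstream accuracy.

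**Theorem 3.2** (View Threshold). *Let $d\to\infty$ and $b=(\theta+o(1))\log_2d$, where $1\le\theta\le\frac32$. Then*
$$
\mathcal L^*_{b,d}=\eta\,d^{-1/2-\theta+o(1)} .
$$

**Remark.** To pass the exponent $3/2$, about half of all pairs must be longer than $\eta$. A view is then isolated with probability about $2^{-b}$, at a cost of about $\eta d^{-1/2}$. This becomes affordable at $b=\log_2d$.

Both theorems also hold for laws on the unit sphere when $\eta\le1$. Our constructions lie on spheres of radius at most $\eta$, so they embed in the unit sphere at the cost of one dimension.

## 4. The Mechanism of Collapse

**Definition 4.1** (Collapse onto a Codebook). A law $\mu$ is *$(N,\varepsilon)$-collapsed* if there is a set $\mathcal C$ of at most $N$ points with $\mu\{z:\operatorname{dist}(z,\mathcal C)\le\varepsilon\eta\}\ge1-\varepsilon$.

For $\varepsilon\le\frac12$, the uniform law on a sphere of radius $\eta/\sqrt2$ requires $N=e^{\Omega(d)}$.

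**Theorem 4.2** (Near-Minimizers Collapse). *Fix $b=2$ or $b\ge4$. There is a constant $C_b$ such that, for all $d\ge2$, $K\ge1$ and $0<\varepsilon\le\frac12$, every law with $\mathcal L_b(\mu)\le K\mathcal L^*_{b,d}$ is $(N,\varepsilon)$-collapsed with*
$$
\log N\le(K/\varepsilon)^{C_b}\log d .
$$

**Remark.** The conclusion applies to every near-minimizer, with no symmetry or smoothness assumption. The squared surrogate $\mathbb E(\eta-\|z-z^+\|)^2$ behaves in the opposite way: for $d\ge3$ it is minimized by the uniform law on a sphere (Frank & Matzke, 2025). The surrogate is therefore not a reliable guide to whether the exact loss prevents collapse.

## 5. The Full Contrastive Objective

Views lie in a standard Borel space and are independent and identically distributed given the anchor $\bar x$. Let $(x,x^+)$ be two views of one anchor, and let $x^-$ be a view of an independent anchor. For a measurable encoder $f$ into the unit sphere of $\mathbb R^d$, let $\mu_{\bar x}$ be the law of $f(x)$ given $\bar x$. At temperature $T$ and with infinitely many negatives, the regularized objective is, up to an additive constant,
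$$
J(f)=-\frac1T\mathbb E\langle f(x),f(x^+)\rangle+\mathbb E_x\log\mathbb E_{x^-}e^{\langle f(x),f(x^-)\rangle/T}+\lambda\,\mathbb E_{\bar x}\mathcal L_b(\mu_{\bar x}).
$$

**Assumption 5.1** (Content-Preserving Augmentations). Almost surely $x\ne x^+$. There is a real measurable function $c$ such that $c(x)=c(x^+)$ almost surely and $c(x)$ has no atoms.

The second condition holds whenever a perfectly aligned and uniform encoder exists. The augmentation distributions of different anchors may overlap.

**Theorem 5.2** (Critical Weight). *Fix $b\ge2$, $T,\lambda>0$ and $0<\eta\le1$, and put $s_*=\lambda(b-1)T$. Under Assumption 5.1, let $J(f)\le\inf J+1/d$, and write $R=\|f(x)-f(x^+)\|$.*

1. *If $s_*\le\eta$, then $\mathbb E(R-s_*)^2\le C/d$.*
2. *If $s_*>\eta$, then $\mathbb E|R-\eta|\le C/d$. For each $0<\varepsilon\le\frac12$, the law $\mu_{\bar x}$ is $(d^{C'},\varepsilon)$-collapsed with probability at least $1-\varepsilon$ over $\bar x$.*

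*Here $C$ depends only on $b,T,\lambda,\eta$, and $C'$ depends on these and on $\varepsilon$.*

**Remark.** Below the weight $\lambda=\eta/((b-1)T)$, the distance between views is asymptotically independent of $\eta$. Above it, the encoder attains the target radius, but does so by quantizing the views.

**Limitations.** The results concern population optima over unconstrained laws or encoders, and do not describe training dynamics. The constants are not optimized. We leave open Theorem 4.2 for $b=3$, and the exponent of the least loss beyond $b=\frac32\log_2d$.

## 6. Conclusion

In the range we treat, the connectivity loss attains its optimal rate on discrete codes, with transitions at four views and at $\log_2d$ views. For fixed $b\ne3$, approximate discreteness is also necessary. The loss prevents the views of an image from merging into one point, but near its optimum they retain only $O(\log d)$ bits at any fixed resolution.

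## A. Proof of Section 3

In Appendices A and B we rescale so that $\eta=1$, and write $h=b-1$ and $\gamma=\gamma_b$. For $b\ne3$ we have $\gamma=(3h-1)/(2h)$. The letters $c,C$ denote positive absolute constants.

### A.1. Upper Bounds

Call a pair *long* if its distance exceeds $1$. An MST contains a long edge only if the sample splits into two nonempty parts with all cross pairs long. We call such a split a *long cut*.

Suppose distinct unit vectors in a code have inner products at most $\sigma\le\frac12$. Scale the code so that inner product $\sigma$ corresponds to distance $1$. Inner product $t\le\sigma$ then corresponds to distance
$$
\sqrt{(1-t)/(1-\sigma)}\le1+(\sigma-t).\tag{1}
$$

**Proposition A.1.** *For all $b,d\ge2$, we have $\mathcal L^*_{b,d}\le Cb^2d^{-\gamma}$.*

*Proof.* The uniform law on a regular unit simplex has loss at most $\binom b2/(d+1)$. This settles $b\le3$ and bounded $d$. Assume now that $b\ge4$ and $d$ is large.

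Let $2\le k\le q$ be powers of two. Let $\psi$ be a nontrivial additive character of $\mathbb F_q$, and let $H\subseteq\mathbb F_q$ be an additive subgroup of size $k$. Put $H^\perp=\{a:\psi(ta)=1\text{ for all }t\in H\}$. To each
$$
(a,v,e)\in(\mathbb F_q/H^\perp)\times\mathbb F_{q^2}\times\mathbb F_q
$$
assign the unit vector in dimension $n=(k-1)q^2$ with coordinates
$$
n^{-1/2}\,\psi\big(t(a+vy^q+v^qy+ey^{q+1})\big),\qquad t\in H\setminus\{0\},\ y\in\mathbb F_{q^2}.
$$
There are $N=kq^3$ vectors. The inner product of two of them depends only on the difference $(a,v,e)$ of their indices.

The norm $y\mapsto y^{q+1}$ takes each nonzero value in $\mathbb F_q$ exactly $q+1$ times. Hence $\sum_y\psi(uy^{q+1})=-q$ for $u\ne0$. Completing the square gives the following table.

| Difference of indices | Inner product |
|---|---|
| $e\ne0$, $a+v^{q+1}/e\notin H^\perp$ | $\sigma=1/((k-1)q)$ |
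| $e\ne0$, $a+v^{q+1}/e\in H^\perp$ | $-1/q$ |
| $e=0$, $v\ne0$ | $0$ |
| $e=v=0$, $a\ne0$ | $-1/(k-1)$ |
| $e=v=a=0$ | $1$ |

Scale as in (1) and take the uniform law. For a single pair, the last two rows contribute at most $3/N$ to the expected deviation of its distance from $1$. Every other pair has deviation at most $2/q$, and has deviation zero unless it is long.

Each point is long to at most a fraction $1/k+1/q\le2/k$ of the code. A given cut is therefore long with probability at most $(2/k)^h$, as one sees from a spanning tree of its cross pairs. There are at most $2^h$ cuts, so
$$
\mathcal L_b\le\frac3N\binom b2+\frac{2h}q\Big(\frac4k\Big)^h .
$$

For $h=3$, let $k=q$ be the largest power of two with $q^3\le d$. The bound is $O(d^{-4/3})$.

For $h\ge4$, choose $4d^{1/h}\le k<8d^{1/h}$, and let $q$ be the largest power of two with $kq^2\le d$. Then $k\le q$ for large $d$, uniformly in $h$. We have $(4/k)^h\le1/d$, and both $N$ and $qd$ have order $d^{3/2}k^{-1/2}\asymp d^\gamma$. ∎

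**Proposition A.2.** *If $b\le2\log_2d$, then $\mathcal L^*_{b,d}\le C\,(b^3d^{-2}+b^22^{-b}d^{-1/2})$.*

*Proof.* We may assume $d\ge4$. Let $n$ be the largest power of four not exceeding $d$. There are $n/2+1$ orthonormal bases of $\mathbb R^n$ such that vectors from different bases have inner product $\pm n^{-1/2}$ (Calderbank et al., 1997). Take the uniform law on these vectors and their negatives, and scale with $\sigma=n^{-1/2}$.

Each point is long to a fraction $\frac12+O(1/n)$ of the code. Fix distinct unit vectors $x,x'$ of the code, and let $y$ be uniform on a signed basis containing neither. The signs of $\langle x,y\rangle$ and $\langle x',y\rangle$ have mean zero and correlation $\langle x,x'\rangle\le n^{-1/2}$. So at most a fraction $\frac14+O(n^{-1/2})$ of the code is long to both $x$ and $x'$.

Samples with a repeated or antipodal pair contribute $O(b^3/n^2)$ to the loss. Consider the other samples. A long cut with a singleton side has probability $O(b2^{-b})$. For any other cut, condition on two distinct points from each side. Every remaining point must be long to both chosen points on the opposite side. These cuts thus have total probability at most
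$$
2^b\big(\tfrac14+O(n^{-1/2})\big)^{b-4}=O(2^{-b}).
$$
By (1), each such sample has loss at most $2b/\sqrt n$. ∎

### A.2. Three Lemmas

Define the kernels
$$
D(x,y)=\|x-y\|^2-1,\qquad A=\max(D,0),\qquad P=\max(-D,0).
$$
Given a probability measure $\nu$ of bounded support, kernels act on $L^2(\nu)$. Their expectations and norms $\|\cdot\|_q$ refer to $\nu\otimes\nu$. A *row mean* is an expectation $\mathbb E_y$ with $x$ fixed. We use three facts.

**(F1)** The kernel $D$ has rank at most $d+2$ and trace $-1$. Hence $\|D\|_2^2\ge1/(d+2)$.

**(F2)** Let $\rho(x)=\mathbb E_yD(x,y)$, and let $m$ be the mean of $\nu$. Then
$$
G(x,y):=\rho(x)+\rho(y)-\mathbb E\rho-D(x,y)=2\langle x-m,y-m\rangle
$$
is positive semidefinite (PSD). So $D$ is negative semidefinite on a hyperplane. For every bounded $w>0$, the kernel $w(x)D(x,y)w(y)$ therefore has at most one positive eigenvalue.

**(F3)** Pointwise products of PSD kernels are PSD, and so have nonnegative mean. In particular, if $B\ge0$ pointwise and $F-B$ is PSD, then $\|B\|_3\le2\|F\|_3$. Indeed, $\mathbb E(F-B)^3\ge0$ gives $\|(B-F)_+\|_3\le\|(F-B)_+\|_3\le\|F\|_3$.

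**Lemma A.3** (Typical Points). *Let $0<\varepsilon\le\frac12$ and $\ell>0$, with $2\mathcal L_b(\mu)/(\varepsilon b)\le\ell<2^{-h}$. Put $\kappa=\ell/h$. There is a set $U$ of diameter at most $4$, with $\mu(U)\ge1-\varepsilon$, such that for all $x\in U$ and $u>0$,*
$$
\mu\{y\in U:D(x,y)>u\}\le(5\ell/u)^{1/h},\qquad \int P(x,\cdot)\,d\mu\le2\ell,\qquad\int P(x,\cdot)^2d\mu\le40\kappa.\tag{2}
$$
*If $h=1$, then also $\int_UA(x,\cdot)\,d\mu\le5\ell$.*

*Proof.* Let $X_1,\dots,X_h$ be independent with law $\mu$, and put $\ell(x)=\mathbb E\,\big|1-\min_j\|x-X_j\|\big|$. With consistent tie-breaking, the shortest edge at each vertex lies in the MST. Each edge serves at most two vertices, so $\mathcal L_b(\mu)\ge\frac b2\int\ell(x)\,d\mu$. Take $U=\{x:\ell(x)\le\ell\}$. Markov's inequality gives $\mu(U)\ge1-\varepsilon$.

For $x\in U$ and $s>0$ we have $s\,\mu\{y:\|x-y\|\ge1+s\}^h\le\ell$. Taking $s=1$ shows that the ball of radius $2$ about $x$ has mass above $\frac12$. Any two such balls meet, which bounds the diameter. On $U\times U$ we have $A\le5(\|x-y\|-1)_+$. This gives the tail bound and the claim for $h=1$.

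Put $Q=(1-\|x-y\|)_+$, so that $P\le\min(1,2Q)$. Since $\int Q\,d\mu\le\ell(x)$, the second bound follows.

Let $\pi(s)=\mu\{y:Q>s\}$. The inequality $1-(1-\pi)^h\ge\frac12\min(1,h\pi)$ gives
$$
\int_0^1\min(1,h\pi(s))\,ds\le2\ell .
$$
Since $\pi$ is nonincreasing, $h\pi(s)<1$ for $s>2\ell$. Hence $\int(Q-2\ell)_+d\mu\le2\kappa$ and $\int(P-4\ell)_+d\mu\le4\kappa$. Finally $\ell^2=h\ell\kappa\le\kappa$, so $\int P^2d\mu\le32\ell^2+8\kappa\le40\kappa$. ∎

**Lemma A.4** (Cubic Bound). *In the setting of Lemma A.3, under $\nu=\mu(\cdot\mid U)$,*
$$
\|A\|_3\le C\,(\kappa^{1/3}+128^h\ell).
$$

*Proof.* Let $u_0=5\cdot128^h\ell$. By (2), the set $\{A>u_0\}$ has $\nu$-measure at most $1/64$ in each row. By Hölder's inequality, the row mean $a$ of $A$ satisfies $\|a\|_3\le u_0+\frac1{16}\|A\|_3$.

By (F2), the kernel $F-A$ is PSD for $F=P+\rho(x)+\rho(y)-\mathbb E\rho$. We have $\|F\|_3\le4\|P\|_3+3\|a\|_3$. Now (F3) gives
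$$
\|A\|_3\le8\|P\|_3+6u_0+\tfrac38\|A\|_3 .
$$
Since $\mathbb EP^3\le\mathbb EP^2\le80\kappa$, the lemma follows. ∎

**Lemma A.5** (Capped Scaling). *Let $\nu$ have finite support, let $B\ge0$ be a symmetric kernel, and let $W>0$. There is a function $0<w\le W$ such that $w(x)\,\mathbb E_y[B(x,y)w(y)]\le1$, with equality wherever $w(x)<W$.*

*Proof.* Minimize $\mathbb E[w(x)B(x,y)w(y)]-2\mathbb E\log w$ over $0<w\le W$. The objective tends to infinity when any coordinate tends to zero, so a minimizer exists. The assertions are its first-order conditions. ∎

### A.3. Lower Bounds

In this subsection we may assume that $\mu$ has finite support. Indeed, a law with finite loss has a finite first moment. Moving the points of a sample changes each ordered death time by at most twice the largest displacement. So finitely supported approximations approximate the loss.

**Proposition A.6.** *If $b=2$ or $4\le b\le\frac1{12}\log_2d$, then $\mathcal L^*_{b,d}\ge cb^2d^{-\gamma}$.*

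*Proof.* Suppose $\mathcal L_b(\mu)\le\delta b^2d^{-\gamma}$, with $\delta$ a small absolute constant. Apply Lemma A.3 with $\varepsilon=\frac12$ and $\ell=4\delta bd^{-\gamma}$, and condition on $U$. Then $\kappa\le8\delta d^{-\gamma}$.

In our range of $b$, we have $128^hh\kappa^{2/3}\le C$. Lemma A.4 therefore gives $\mathbb EA^3\le C\kappa$. For $0<\tau\le1$, (F1) and (2) yield
$$
\frac1{d+2}\le\mathbb EP^2+\int_0^\tau4u\Big(\frac{5\ell}u\Big)^{1/h}du+\frac{\mathbb EA^3}\tau\le C\Big(\tau^2(\kappa/\tau)^{1/h}+\kappa/\tau\Big).
$$
Take $\tau=\kappa^{(h-1)/(3h-1)}$. Both terms in the last bracket equal $\kappa^{1/\gamma}$. So $1/(d+2)\le C\delta^{2/3}/d$, which is false for small $\delta$. ∎

For three views, this argument would give only $d^{-5/4}$. Counting triangles gives the correct rate.

**Proposition A.7.** *We have $\mathcal L^*_{3,d}\ge c/d$.*

*Proof.* Otherwise Lemma A.3 applies with $\varepsilon=\frac12$ and $\ell=\delta/d$, for $\delta$ as small as we wish. Condition on $U$, and apply Lemma A.5 to $B=A^2$ with $W=\sqrt d$. A tilde denotes multiplication of a kernel by $\sqrt{w(x)w(y)}$.

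The operator norm of a symmetric nonnegative kernel is at most its largest row mean. So (2) gives
$$
\|\tilde P\|_{\rm op}\le C\delta/\sqrt d,\qquad\|\tilde P\|_2^2\le C\delta .
$$
Every row mean of $\tilde A^2$ is at most $1$, and $\tilde A\le\sqrt d\,A$. By (2), every row mean of $\tilde A$ is at most $C(\delta\tau/\sqrt d)^{1/2}+1/\tau$, for any $\tau>0$. Choosing $\tau=(\sqrt d/\delta)^{1/3}$ gives
$$
\|\tilde D\|_{\rm op}\le C(\delta/\sqrt d)^{1/3},\qquad\|\tilde D\|_2\le2 .
$$

We claim that $\|\tilde D\|_2^2\ge\frac1{12}$. If $w<W$ on at least half the mass, then $\|\tilde A\|_2^2\ge\frac12$. Otherwise $|\operatorname{tr}\tilde D|=\mathbb Ew\ge\sqrt d/2$, and $\tilde D$ has rank at most $d+2$. Either case gives the claim.

By (F2), $\tilde D$ has at most one positive eigenvalue. For small $\delta$, the squares of its negative eigenvalues therefore sum to at least $\frac1{24}$. There are at most $d+2$ of them, so
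$$
\operatorname{tr}\tilde D^3\le(C\delta-c)/\sqrt d,
$$
where the power now denotes operator composition.

On the other hand, $\tilde A=\tilde D+\tilde P$ is pointwise nonnegative, so $\operatorname{tr}(\tilde D+\tilde P)^3\ge0$. Each term of the expansion that contains $\tilde P$ has absolute value at most $4\|\tilde P\|_{\rm op}\le C\delta/\sqrt d$. This is a contradiction for small $\delta$. ∎

**Proposition A.8.** *For each $0<p<\frac12$ there is $c_p>0$ such that, for all $b$ and $d$,*
$$
\mathcal L^*_{b,d}\ge c_p\min\big(b^2d^{-3/2},\ b\,p^bd^{-1/2}\big).
$$

*Proof.* Suppose there is a sequence of triples $(b,d,\mu)$ whose losses are at most $\delta^2$ times this minimum, with $\delta\to0$. Apply Lemma A.3 with
$$
\varepsilon=\delta,\qquad\ell=2\delta\min(bd^{-3/2},\,p^bd^{-1/2}),
$$
and let $\nu=\mu(\cdot\mid U)$. Put $B=D\,\mathbf 1\{D>5\ell/p^h\}$. By (2),
$$
(\nu\otimes\nu)\{B>0\}\le\frac p{1-\delta},\qquad\|D-B\|_3=o(d^{-1/2}).
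$$
Fix a large $M$ and apply Lemma A.5 to $B$ with $W^2=M\sqrt d$. A tilde now denotes multiplication by $w(x)w(y)$. Then $\|\tilde D-\tilde B\|_3=o(1)$.

*The cap is rarely active.* Let $Z=\{w=W\}$ and $z=\nu(Z)$. Suppose $z>0$, and work in this paragraph under $\nu(\cdot\mid Z)$. The row means of $\tilde B$ are at most $1/z$, and eventually $\|\tilde D-\tilde B\|_3\le1/z$. On $Z\times Z$ we have $\tilde D=W^2D$. So (F2) shows that $F-\tilde B$ is PSD for some $F$ with $\|F\|_3\le C/z$. By (F1) and (F3),
$$
M/2\le\|\tilde D\|_2\le\|\tilde D\|_3\le C/z .
$$
Thus $z\le C/M$.

*The third moment has the wrong sign.* Return to $\nu$. The row means of $\tilde B$ lie in $[0,1]$ and equal $1$ outside $Z$. So the row mean $\tilde\rho$ of $\tilde D$ satisfies $\|\tilde\rho-1\|_3\le z^{1/3}+o(1)$. In particular $\mathbb E\tilde\rho>0$.

Since $\tilde D$ has at most one positive eigenvalue, the reverse Cauchy–Schwarz inequality shows that
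$$
\tilde G(x,y)=\frac{\tilde\rho(x)\tilde\rho(y)}{\mathbb E\tilde\rho}-\tilde D(x,y)
$$
is PSD. We can write $\tilde G=1+F'-\tilde B$ with $\|F'\|_3\le CM^{-1/3}+o(1)$. By (F3), $\|\tilde B\|_3\le C$ and $\mathbb E\tilde G^3\ge0$. Hence
$$
\mathbb E(\tilde B-1)^3\le CM^{-1/3}+o(1).
$$
For $y\ge0$ we have $(y-1)^3-(y^2-y-1)=y(y-2)^2\ge0$. Also $1-z\le\mathbb E\tilde B\le1$. Applying Cauchy–Schwarz on the support of $\tilde B$ gives
$$
\mathbb E(\tilde B-1)^3\ge\mathbb E\tilde B^2-2\ge\frac{(1-z)^2(1-\delta)}p-2 .
$$
Letting $\delta\to0$ and then $M\to\infty$ gives $1/p\le2$, a contradiction. ∎

### A.4. Proof of Theorems 3.1 and 3.2

Proposition A.1 gives the upper bound of Theorem 3.1. Propositions A.6 and A.7 give the lower bound when $b\le\max(3,\frac1{12}\log_2d)$.

In the remaining range, $d^{-\gamma}\le Cd^{-3/2}$. Choose $p<\frac12$ with $(1-\varepsilon)\log_2(1/p)\le1-\varepsilon/2$. Then $p^b\ge d^{-1+\varepsilon/2}\ge c_\varepsilon b/d$, and Proposition A.8 gives the lower bound.

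In Theorem 3.2, the upper bound follows from Proposition A.2. The lower bound follows from Proposition A.8 by letting $d\to\infty$ and then $p\uparrow\frac12$. ∎

## B. Proof of Section 4

We prove Theorem 4.2 by showing that any quantizer with a substantial residual can be improved using $O(\log d)$ further bits.

After replacing $\varepsilon$ by $\varepsilon/3$, we may assume $\varepsilon\le\frac14$ and leave mass $3\varepsilon$ uncovered. The symbol $\Gamma$ denotes a quantity of the form $(K/\varepsilon)^{C_b}$, where $C_b$ may change between occurrences. Proposition A.1 gives $\mathcal L_b(\mu)\le\Gamma d^{-\gamma}$.

Suppose first that $d\le\Gamma$. The mean distance between two points of $\mu$ is at most $h+\mathcal L_b(\mu)$. So some ball of radius $\Gamma$ carries mass $1-\varepsilon$. It has an $\varepsilon$-net of size at most $(3\Gamma/\varepsilon)^d$, which suffices. We may therefore assume that $d$ exceeds any prescribed power $(K/\varepsilon)^{C_b}$.

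**Step 1: uniform bounds on rows.** Apply Lemmas A.3 and A.4 with $\ell=\Gamma d^{-\gamma}$. On $U$ we get $\mathbb EA^3\le C_b\ell$. Delete the points whose row mean of $A^3$ exceeds $C_b\ell/\varepsilon$. Let $\nu$ be $\mu$ conditioned on the remaining set, which has mass at least $1-2\varepsilon$.

Under $\nu$, every row mean of $P$ is at most $4\ell$. For $h\ge3$, take $\tau=d^{-(h-1)/(2h)}$. Then (2) gives
$$
\mathbb E_yA\le\int_0^\tau2\Big(\frac{5\ell}u\Big)^{1/h}du+\frac{\mathbb E_yA^3}{\tau^2}\le\Gamma d^{-(h+1)/(2h)} .
$$
For $h=1$, the same final bound follows from the last assertion of Lemma A.3. Thus all row means of $A$ and $P$ are at most
$$
\alpha=\Gamma d^{-(h+1)/(2h)}=\Gamma d^{\gamma-2}.
$$
In particular $|\rho|\le\alpha$ in (F2). Translate so that $\nu$ has mean zero.

**Step 2: short pairs have correlated residuals.** Let $X\sim\nu$, let $\mathcal F$ be a finite partition, and put $Z=X-\mathbb E[X\mid\mathcal F]$. Then $\|Z\|\le4$. Suppose $\mathbb E\|Z\|^2\ge\varepsilon^3$. Put
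$$
z(x,y)=\langle Z(x),Z(y)\rangle,\qquad V=\mathbb Ez^2=\|\mathbb EZZ^\top\|_F^2\ge\varepsilon^6/d .
$$
We claim that
$$
\mathbb E[P|z|]\ge d^{-\gamma}/\Gamma.\tag{3}
$$

Since $\mathbb EXZ^\top=\mathbb EZZ^\top$, we have $\mathbb E[Gz]=2V$. The row means of $z$ vanish, so $\mathbb E[(P-A)z]=2V$. Therefore
$$
\mathbb E[A|z|]\ge2V-\mathbb E[P|z|].
$$
By (F3), $\mathbb E[Gz^2]\ge0$. Since $|z|\le16$, this gives
$$
\mathbb E[Az^2]\le16\,\mathbb E[P|z|]+3\alpha V .
$$

If $\mathbb E[P|z|]\ge V$, then (3) holds because $\gamma\ge1$. Otherwise, Cauchy–Schwarz yields
$$
V^2\le(\mathbb E[A|z|])^2\le\mathbb EA\cdot\mathbb E[Az^2]\le16\alpha\,\mathbb E[P|z|]+3\alpha^2V .
$$
Because $d$ is large, $\alpha^2\le\Gamma d^{-1-1/h}\le V/6$. Hence $\mathbb E[P|z|]\ge V^2/(32\alpha)$, which proves (3).

**Step 3: refining the quantizer.** By (3), we have $\mathbb E[P|z|]\ge8\zeta\ell$ for some $\zeta=1/\Gamma$ that does not depend on $\mathcal F$. Pairs with $|z|<\zeta$ contribute at most $4\zeta\ell$. So the function
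$$
\pi(x)=\mathbb E_y\big[P\,\mathbf 1\{|z|\ge\zeta\}\big]
$$
satisfies $\mathbb E\pi\ge\zeta\ell/4$ and $\pi\le4\ell$.

Draw $n=\lceil1/(4\ell)\rceil$ independent points $y_1,\dots,y_n$ from $\nu$. Say that $x$ is *hit* if $|z(x,y_j)|\ge\zeta$ for some $j$. Since $P\le1$, this has probability at least $\frac12\min(1,n\pi(x))\ge\pi(x)/(8\ell)$. Fix a draw for which the hit points have mass at least $\zeta/32$.

Refine $\mathcal F$ by recording whether $x$ is hit and, if so, the first such index $j$ and the sign $s$ of $z(x,y_j)$. For a hit point,
$$
\Big\|Z(x)-\frac{s\zeta}{16}Z(y_j)\Big\|^2\le\|Z(x)\|^2-\frac{\zeta^2}{16}.
$$
The subtracted vector is constant on each new cell. Conditional expectation minimizes squared error, so the refinement lowers $\mathbb E\|Z\|^2$ by at least $\zeta^3/512$. It multiplies the number of cells by at most $2n+1\le d^3$.

Start from the trivial partition. After at most $\Gamma$ refinements we reach $\mathbb E\|Z\|^2<\varepsilon^3$, with at most $d^{3\Gamma}$ cells. Take the cell means as the codebook. Markov's inequality gives $\nu\{\|Z\|>\varepsilon\}\le\varepsilon$, so the uncovered $\mu$-mass is at most $3\varepsilon$. ∎

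## C. Proof of Section 5

We prove Theorem 5.2. The second term of $J$ depends only on the law of $f(x)$, and the uniform law on the sphere minimizes it (Wang & Isola, 2020, Theorem 1). Let $u_d$ be its minimum, and put $J_0=J+1/T-u_d$. Then
$$
J_0(f)\ge\frac{\mathbb ER^2}{2T}+\lambda\,\mathbb E_{\bar x}\mathcal L_b(\mu_{\bar x}),\tag{4}
$$
with equality when $f(x)$ is uniform.

The sorted edge lengths of an MST are termwise at most those of any other spanning tree. Comparing with a fixed path on the $b$ views gives $\mathbb E_{\bar x}\mathcal L_b(\mu_{\bar x})\ge(b-1)\,\mathbb E(\eta-R)_+$. Hence
$$
TJ_0(f)\ge\mathbb E\big[R^2/2+s_*(\eta-R)_+\big].\tag{5}
$$

**A competitor.** Let $0<s\le\eta$, and choose unit vectors $v_1,\dots,v_d$ at mutual distance $s$. Since $x\ne x^+$ almost surely, some finite partition of the view space puts $x$ and $x^+$ in the same cell with probability at most $1/d$. Labelling its cells at random shows that there is a map $\iota$ into $\{1,\dots,d\}$ with $\Pr[\iota(x)=\iota(x^+)]\le2/d$.

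The finitely many conditional laws of $c(x)$ given $\iota(x)$ are atomless. By Lyapunov's convexity theorem, any measurable set can be halved under all of them simultaneously. Repeated halving produces a function of $c(x)$ that is uniform on $[0,1]$ and independent of $\iota(x)$. Transform it into a Haar-distributed orthogonal matrix $g(c(x))$, and set
$$
f_s(x)=g(c(x))\,v_{\iota(x)} .
$$

The vector $f_s(x)$ is uniform on the sphere. Two views of one anchor are mapped to distance $s$, unless their labels agree, in which case the distance is $0$. The expected number of zero death times is at most $b^2/d$. The equality case of (4) now gives
$$
TJ_0(f_s)\le s^2/2+s_*(\eta-s)+C/d.\tag{6}
$$
Since $J(f)\le\inf J+1/d$, the same bound holds for $TJ_0(f)$ with a larger $C$.

**Case $s_*\le\eta$.** Use $(\eta-R)_+\ge\eta-R$ in (5), and take $s=s_*$ in (6). Subtracting gives $\frac12\mathbb E(R-s_*)^2\le C/d$.

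**Case $s_*>\eta$.** Use $R^2/2\ge\eta^2/2+\eta(R-\eta)$ in (5), and take $s=\eta$ in (6). This gives
$$
\eta\,\mathbb E(R-\eta)_++(s_*-\eta)\,\mathbb E(\eta-R)_+\le C/d .
$$
Thus $\mathbb E_{\bar x}\mathcal L_2(\mu_{\bar x})=\mathbb E|R-\eta|\le C/d$. By Markov's inequality and Proposition A.6, with probability at least $1-\varepsilon$ over $\bar x$,
$$
\mathcal L_2(\mu_{\bar x})\le(C/\varepsilon)\,\mathcal L^*_{2,d}.
$$
Theorem 4.2 with two views then shows that these laws are $(d^{C'},\varepsilon)$-collapsed. ∎
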